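# Integral Tree Packings for Non-Uniform Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study packings of disjoint trees through a common root, where each node $v$ should lie in a number of trees proportional to its own connectivity $\lambda(v)$ to the root. For hypergraphs with $n$ nodes, and hence for graphs with node capacities, we construct one integral packing in which every node with $\lambda(v)\ge c\log n$ lies in $\Omega(\lambda(v)/\log\log n)$ trees. Here $c$ is an absolute constant. The factor $\log\log n$ is optimal up to a constant, even for fractional packings. When the number of trees is prescribed to be $N$, we place every node in at least $\min\{N,\lfloor\lambda(v)/(c\log n)\rfloor\}$ of them, and the factor $\log n$ is then optimal. For edge-disjoint trees in graphs, we place every node with $\lambda(v)\ge c\log n$ in $\Omega(\lambda(v))$ trees. Earlier guarantees of this kind held for Eulerian graphs, or for fractional packings, where the factor for node capacities was the $O(\log n)$ of Moss and Rabani. Our main tool is a decomposition of a hypergraph into an acyclic system of broadcast channels, which loses only a constant factor at every node with $\lambda(v)\ge c\log n$.

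## 1 Introduction

This paper concerns tree packings in networks whose nodes differ widely in their connectivity. Let $H=(V,E)$ be a hypergraph with $n\ge4$ nodes and a root $r$. Parallel hyperedges are allowed.

A *path* from $u$ to $v$ is a sequence of distinct hyperedges in which consecutive members intersect, the first contains $u$, and the last contains $v$. A set of hyperedges *covers* the nodes of its members. It is *connected* if any two members lie on a path inside the set. A *tree* is a connected set that covers $r$, or the empty set. (In a graph, such a set can be pruned to an ordinary tree on the same nodes.) A *packing* is a family of pairwise disjoint trees.

For $v\ne r$, let $\lambda(v)$ be the maximum number of disjoint paths from $r$ to $v$. By Menger's theorem, it is also the minimum number of hyperedges whose removal separates them. No packing covers $v$ more than $\lambda(v)$ times, and for any single node this bound is attained. We ask how close one packing can come to it at all nodes together. In the multicast model of Cassuto and Bruck (2005), where receivers want many messages but do not care which, this asks how much of its own minimum cut every receiver can get by routing.

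Most earlier work gives all terminals the same demand. Nash-Williams (1961) and Tutte (1961) show that a $2k$-edge-connected graph has $k$ disjoint spanning trees. Kriesell (2003) conjectured the same for trees spanning a $2k$-edge-connected set of terminals. Lau (2007) proved this up to a constant factor, which was improved by West and Wu (2012) and by DeVos, McDonald, and Pivotto (2016). For hypergraphs, Cheriyan and Salavatipour (2007) obtain $\Omega(k/\log n)$ trees from connectivity $k$, and this is tight.

Two results are closest to our question. Bang-Jensen, Frank, and Jackson (1995) cover every node of an Eulerian graph $\lambda(v)/2$ times. Moss and Rabani (2007) drop the parity condition and allow node capacities, but their packings are fractional. They lose a factor of 2 for edge capacities and $O(\log n)$ for node capacities. They use the ellipsoid method, with a prize collecting algorithm as the separation oracle. (Könemann, Sadeghian, and Sanità (2013) found an error in that algorithm and supplied a correct one.) We know of no earlier integral packing with a polylogarithmic guarantee for every node, even in general graphs.

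Below, $\log$ is taken to base 2 and $c$ is a sufficiently large absolute constant. The algorithms are randomized, and their expected running time is polynomial in the size of the input, with parallel hyperedges listed separately.

**Theorem 1.** For every hypergraph with root $r$, we can compute

1. a packing in which every node $v\neq r$ with $\lambda(v)\ge c\log n$ is covered by at least $\lambda(v)/(c\log\log n)$ trees; and,
2. for any $N\ge 1$ given in unary, a packing of $N$ trees in which every node $v\ne r$ is covered by at least $\min\{N,\lfloor\lambda(v)/(c\log n)\rfloor\}$ trees.

When all connectivities are equal, part 2 is the theorem of Cheriyan and Salavatipour. In the language of node capacities, Theorem 1 makes both parts of the main packing theorem of Moss and Rabani integral.

**Corollary 2.** Let $G$ be a graph with $n\ge 4$ nodes, a root $r$, and non-negative integer node capacities $d$. Let $\kappa(v)$ be the least capacity of a node set that meets every path from $r$ to $v$; the set may contain $r$ or $v$. In expected time polynomial in $n$ and $d(r)$, we can compute

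1. $d(r)$ connected sets containing $r$, such that every node $v$ lies in at most $d(v)$ of them, and in at least $\kappa(v)/(c\log\log n)$ if $\kappa(v)\ge c\log n$; and,
2. $d(r)$ connected sets containing $r$, such that every node $v$ lies in at least $\kappa(v)$ and at most $c\,d(v)\log n$ of them.

It also improves their first factor exponentially. For fractional packings, no lower bound on the connectivity is needed.

**Corollary 3.** Let $d$ be rational node weights with $0\le d(v)\le d(r)=1$, such that every node cut separating $v$ from $r$ weighs at least $d(v)$. In expected polynomial time, we can assign weights to connected sets containing $r$ so that the total weight containing each node $v$ is between $\Omega(d(v)/\log\log n)$ and $d(v)$.

In graphs the loss is constant, above the same threshold.

**Theorem 4.** In every multigraph with root $r$, we can compute edge-disjoint trees containing $r$ such that every node $v\neq r$ with $\lambda(v)\ge c\log n$ lies in at least $\lambda(v)/576$ of them.

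Both factors in Theorem 1 have the right order. The threshold in its first part is right up to a factor of $O(\log\log n)$.

**Theorem 5.** Each of the following holds for infinitely many $n$.

1. For every $K\ge 1$, there is an $n$-node hypergraph in which all nodes $v\ne r$ have the same connectivity $\lambda\ge K$, and every packing covers one of them at most $20\lambda/\log\log n$ times.
2. For every even $N$, there is an $n$-node hypergraph with $\lambda(v)\ge \frac14N\log n$ for all $v\ne r$ that has no $N$ disjoint trees each covering all nodes.
3. There is an $n$-node hypergraph with $\lambda(v)\ge\log n/(2\log\log n)$ for all $v\ne r$ in which every packing covers some node $v\ne r$ at most once.

The proofs for equal demands first eliminate the non-terminals, merging the hyperedges around them, and then distribute the merged hyperedges among the trees. With unequal demands, a weakly connected node must be eliminated for the sake of the strongly connected ones. All its hyperedges may then land in a single tree.

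We also merge, but we use the merged hyperedges only to choose paths. A path that is shortened each time a merge is undone can pass through at most two of the merged hyperedges at any node eliminated earlier (Lemma 8). Suppose that a weakly connected node sends out its disjoint paths, and each stops on reaching a path already in place. They must then stop at many different paths. This yields an acyclic system of channels in which $v$ listens to $\Omega(\lambda(v))$ channels, and random labels turn the channels into trees.

The device of cutting paths short where they meet comes from the spider decompositions of Klein and Ravi (1995) and Chuzhoy and Khanna (2008). Random coloring is the method of Cheriyan and Salavatipour.

Section 2 constructs the channels. Section 3 derives Theorem 1 and its corollaries, Section 4 treats graphs, and Section 5 proves the lower bounds. We use the Chernoff bound in one form only: a sum of independent $0/1$ variables with mean at least $m$ is below $m/2$ with probability at most $e^{-m/8}$.

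## 2 The Acyclic Decomposition

Let $S\subseteq V\setminus\{r\}$ be partitioned into *phases* $A_1,\dots,A_p$, and put $A_0=\{r\}$. One node is *older* than another if its phase has a smaller index. A *piece* is a connected set of hyperedges, together with a *sender* in $S\cup\{r\}$ that it covers. A piece is *incoming* for $v$ if it covers $v$ and its sender is older than $v$. Put $L=9\log n$.

**Theorem 6.** Suppose that $\lambda(v)\ge2048\log n$ for all $v\in S$, and let $q:S\to\mathbb Z$ be arbitrary. We can compute phases and pairwise disjoint pieces such that

1. $q$ is constant on each phase, is non-increasing along $A_1,\dots,A_p$, and takes each value on at most $L$ phases; and,
2. every $v\in S$ has at least $\lambda(v)/256$ incoming pieces.

We need hypergraph splitting-off. The following is Theorem 1.1 of Bérczi, Chandrasekaran, Király, and Kulkarni (2023), with their merge and trim operations collected into groups. It is closely related to the reduction lemma of Chekuri and Korula (2009).

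**Lemma 7.** Let $s$ be a node of a hypergraph. In polynomial time, the hyperedges containing $s$ can be partitioned into groups with the following property. If each group is replaced by one hyperedge, its union with $s$ removed, then the connectivity between every two nodes other than $s$ is unchanged.

We split off the nodes other than $r$ one at a time, obtaining $H=H_0,H_1,H_2,\dots$. Each hyperedge of $H_t$ arises from a set of original hyperedges, which we call a *block* of $H_t$ and identify with that hyperedge. The blocks of $H_t$ partition $E$, and the partitions become coarser as $t$ grows. Each block is connected. Its nodes in $H_t$ are exactly the nodes that it covers and that have not been split off. Every node $v\ne r$ of $H_t$ lies in at least $\lambda(v)$ blocks that have a second node.

A set of original hyperedges *meets* a block if they share a hyperedge. It is *$t$-thin* if, for every $i\le t$ and every node $w$ of $H_i$, it meets at most two of the blocks of $H_i$ that contain $w$. Subsets of $t$-thin sets are $t$-thin.

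**Lemma 8.** If $u$ and $v$ are two nodes of a block $B$ of $H_t$, we can find a $t$-thin path in $B$ from $u$ to $v$.

*Proof.* Let $P_t$ be the path in $H_t$ consisting of $B$ alone. Suppose that $P_i$ is a path from $u$ to $v$ in $H_i$. The hyperedges of $H_{i-1}$ that make up the members of $P_i$ connect $u$ to $v$, because the members of each group share a node. Let $P_{i-1}$ be a shortest path from $u$ to $v$ among these hyperedges.

At most two members of a shortest path contain any given node, as otherwise the path could be shortened. For every $i$, the final path $P_0$ lies in the union of the blocks of $P_i$. Hence it is $t$-thin. ■

### 2.1 The Algorithm

**Step 1: phases and routes.** Split off the nodes outside $S\cup\{r\}$ in any order. Then repeat the following round until only $r$ is left.

Let $H_t$ be the current hypergraph. Treat separately each block $B$ whose nodes in $H_t$ are $u_0,\dots,u_m$ with $m\ge1$. For $i=1,\dots,m$ in turn, take a $t$-thin path in $B$ from $u_i$ to $u_0$. The *leg* of $u_i$ is the longest prefix of this path that shares no hyperedge with the legs of $u_1,\dots,u_{i-1}$. The leg of $u_0$ is empty. Each node of $B$ gets a *guide* and owns a *route*, which is a path in $B$ from the node to its guide:

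- If $i\ge1$ and the leg of $u_i$ is its whole path, the guide is $u_0$ and the route is the leg. This is always the case for $u_1$.
- If the leg of $u_i$ stops short, the next hyperedge of its path lies in the leg of some $u_j$. The guide is $u_j$. The route follows the leg of $u_i$, and then the leg of $u_j$ backwards from that hyperedge.
- The guide of $u_0$ is $u_1$, and its route is the leg of $u_1$ reversed.

Let $W$ be the set of remaining nodes of $S$ on which $q$ is smallest. Choose $A'\subseteq W$ by independent fair coins. Let $A$ consist of the nodes $v\in A'$ whose guide is outside $A'$ in at least $\lambda(v)/4$ blocks. Repeat this choice until $|A|\ge|W|/12$.

Keep the routes whose owner is in $A$ and whose guide is outside $A'$, and discard the other routes of this round. Declare $A$ to be a phase, and split off its nodes.

The phases are numbered in the reverse order of their creation. The phase of a route is that of its owner. The guide of every kept route is older than its owner.

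**Step 2: stems.** Scan the kept routes from the oldest phase to the youngest. Within a phase, scan them in non-increasing order of the number of hyperedges that they take from the guide's leg.

The *stem* of a route is its longest prefix that shares no hyperedge with the stems scanned before. If the stem is not the whole route, the next hyperedge of the route lies in the stem of a unique earlier route, called its *parent*.

**Step 3: pieces.** Make each route *sending* or *receiving* by an independent fair coin. Link each receiving route to its parent, if it has one. This defines a rooted forest on the routes, and we call the root of a component its *top*.

The union of the stems in a component is a piece, unless it is empty. If the top is sending, the sender is its owner. Otherwise the top has no parent, its stem is the whole route, and the sender is its guide.

### 2.2 Analysis

The stems are disjoint, so the pieces are disjoint. A non-empty stem is connected and touches the stem of its parent, if any, and an empty stem is never a parent. Thus every piece is connected and covers its sender. Moreover, the piece of a receiving route covers the owner of that route, since the first hyperedge of the route lies in its own stem or in that of its parent.

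**Lemma 9.** Step 1 takes expected polynomial time, and the phases satisfy part 1 of Theorem 6.

*Proof.* Fix $v\in W$ and $\lambda(v)$ blocks in which it has a guide. Given $v\in A'$, each of these guides is in $A'$ with probability at most $1/2$. By Markov's inequality, this happens in more than three quarters of the blocks with probability at most $2/3$. So $\mathbb E|A|\ge|W|/6$, and $|A|\ge|W|/12$ with constant probability.

The values of $q$ are removed in increasing order, and each is exhausted within $1+\log_{12/11}n\le L$ rounds. ■

**Lemma 10.** Suppose that a route $R$ has a parent $R'$ in its own phase. Then $R'$ lies in the same block as $R$, and $R'$ has no parent in this phase.

*Proof.* Consider two routes of one phase that share a hyperedge. They lie in the same block, so their owners differ. Each route is contained in the legs of its owner and its guide, the legs are disjoint, and no owner in this phase is a guide of a kept route of this phase. Hence the two routes have the same guide, and they share only hyperedges of its leg.

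Let $f_1,f_2,\dots$ be the leg of the common guide of $R$ and $R'$, and let $R'$ end with $f_a,\dots,f_1$. The stem of $R'$ contains a hyperedge of this leg, so it contains $f_a$.

Suppose that $R'$ has a parent $R''$ in the same phase. Then $R''$ has the same guide, and its stem contains some $f_b$ with $b<a$. As $R''$ was scanned first, it ends with $f_{a'},\dots,f_1$ for some $a'\ge a$. Its stem is a prefix, so it also contains $f_a$. This contradicts the disjointness of stems. ■

*Proof of Theorem 6.* Fix $v\in S$, and let $H_t$ be the hypergraph at the start of the round that created its phase. The node $v$ owns at least $\lambda(v)/4$ kept routes, in different blocks of $H_t$.

For such a route $R$, let $R^*$ be its parent if that parent is in the same phase, and let $R^*=R$ otherwise. By Lemma 10, $R^*$ lies in the block of $R$, and any parent of $R^*$ belongs to an older phase. If this parent exists, call it the *source* of $R$.

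The source of $R$ meets the block of $R$, which is a block of $H_t$ containing $v$. It was created in a later round, so it is a union of two $t'$-thin sets for some $t'>t$. It therefore meets at most four blocks of $H_t$ that contain $v$. Hence we can select at least $\lambda(v)/16$ routes of $v$, no two of which have the same source.

Call a selected route $R$ *successful* if $R$ and $R^*$ are receiving and its source, if there is one, is sending. This has probability at least $1/8$. Different selected routes involve disjoint sets of coins. So at least $\lambda(v)/256$ of them are successful, except with probability $e^{-\lambda(v)/1024}\le n^{-2}$.

The top of the component of a successful route $R$ is its source, or $R^*$ if there is no source. The sender is the owner of the source in the first case, and the guide of $R^*$ in the second. Both are older than $v$. Different selected routes give different tops, so they give different incoming pieces.

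A union bound over $v$ shows that Step 3 succeeds with probability at least $3/4$. We repeat it until it does. ■

## 3 Tree Packings

We prove Theorem 1 with $c=2^{13}$. Let $S=\{v\ne r:\lambda(v)\ge c\log n\}$; the theorem asks nothing of the other nodes. In both parts we choose a power of two $Q$, and powers of two $q(v)\le Q$ for $v\in S$. We put $q(r)=Q$ and apply Theorem 6. If $u$ is older than $v$, then $q(v)$ divides $q(u)$.

Suppose that each piece $F$ has a *label* $\rho(F)\in\mathbb Z_Q$. We color the pieces, going from the oldest senders to the youngest. Let $C(r)=\mathbb Z_Q$, and for $v\in S$ let $C(v)$ be the set of colors of the incoming pieces of $v$. A piece $F$ with sender $u$ takes a color in $C(u)$ that is congruent to $\rho(F)$ modulo the largest possible divisor of $Q$. It stays uncolored if $C(u)$ is empty.

A colored piece either has sender $r$, or touches a piece of the same color with an older sender. Hence each color class is a tree, and the resulting packing covers $v$ at least $|C(v)|$ times. It remains to choose the labels. We start with part 2, which is easier.

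*Proof of part 2.* Let $Q$ be the least power of two that is at least $N$, and put $\alpha=6\ln n$. Let $q(v)$ be the largest power of two that is at most $\min\{Q,\lambda(v)/(256\alpha)\}$. Then $v$ has at least $\alpha q(v)$ incoming pieces.

Independently, declare each piece *spare* with probability $1/2$, and otherwise give it a uniformly random label. A fixed residue modulo $q(v)$ is missing from the labels of the incoming pieces of $v$ with probability at most
$$\left(1-\frac1{2q(v)}\right)^{\alpha q(v)}\le n^{-3}.$$
By Markov's inequality, $v$ misses more than $q(v)/n$ residues with probability at most $n^{-2}$. Also, fewer than a quarter of its incoming pieces are spare with probability at most $e^{-\lambda(v)/4096}\le n^{-2}$. So with probability at least $1/2$, every $v\in S$ misses at most $q(v)/n$ residues and has at least $q(v)$ spare incoming pieces.

Now scan $S$ from the youngest phase to the oldest. For each residue $x$ missed by the current node $v$, give the label $x$ to an unused spare incoming piece of $v$. The nodes scanned so far, including $v$, need at most $n\cdot q(v)/n$ spare pieces in all, so there are enough. Label the remaining pieces arbitrarily.

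By induction on the phases, $C(v)$ contains every residue modulo $q(v)$. Indeed, for each $x$ some incoming piece has a label congruent to $x$ modulo $q(v)$. Its sender $u$ has a color congruent to this label modulo $q(u)$, and hence modulo $q(v)$.

Finally, unite the color classes that are congruent modulo $N$. This gives $N$ trees, each made of at most two classes. If $q(v)=Q$, all of them cover $v$. Otherwise at least $q(v)/2\ge\lambda(v)/(1024\alpha)\ge\lambda(v)/(c\log n)$ of them do. ■

For part 1 we allow each node to miss some residues. The danger is that the losses accumulate from phase to phase. We show that they accumulate only within the at most $L$ phases that share a value of $q$.

Put $\alpha=2\ln(2L)$ and $\epsilon=1/(2L)$. Then
$$\epsilon=e^{-\alpha/2},\qquad Le^{-\alpha}=\epsilon/2,\qquad 7\le\alpha\le8\log\log n.$$
Let $q(v)$ be the largest power of two that is at most $\lambda(v)/(256\alpha)$, and let $Q$ be the largest of these. Choose all labels independently and uniformly.

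For a residue $x$ modulo $q(v)$, define recursively what it means for $v$ to *receive* $x$. The root receives every residue. A node $v\in S$ receives $x$ if it has an incoming piece $F$, with sender $u$, such that

- $\rho(F)\equiv x \pmod{q(v)}$; and,
- $u$ receives some residue $y$ modulo $q(u)$ with $y\equiv x\pmod{q(v)}$.

By induction, if $v$ receives $x$, then $C(v)$ contains a color congruent to $x$ modulo $q(v)$.

**Lemma 11.** For every $v\in S$ and every set $X$ of residues modulo $q(v)$, the probability that $v$ receives no member of $X$ is at most $\epsilon^{|X|}$.

*Proof.* The indicators of the events $\rho(F)=z$, over all $F$ and $z$, are negatively associated (Joag-Dev and Proschan (1983); Dubhashi and Ranjan (1998)). In particular, non-negative non-increasing functions $f_i$ of disjoint sets of these indicators satisfy $\mathbb E\prod f_i\le\prod\mathbb E f_i$.

By the recursive definition, the event that $v$ receives $x$ is a non-decreasing function of the indicators with $z\equiv x\pmod{q(v)}$. These sets of indicators are disjoint for different $x$. So for each node, the claim for single residues implies the claim for all $X$.

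Let $v$ lie in the $j$-th oldest phase among those with value $q(v)$. We prove by induction on the phases that
$$\Pr[v\text{ does not receive }x]\le je^{-\alpha}+\epsilon^2. \tag{1}$$
This suffices, because $j\le L$ and $\epsilon\le1/2$ make the right side at most $\epsilon$.

Order the incoming pieces of $v$ from the oldest senders to the youngest. There are at least $\alpha q(v)$ of them. So with probability at least $1-e^{-\alpha}$, one has a label congruent to $x$ modulo $q(v)$.

Condition on the event that a given piece $F$, with sender $u$, is the *last* such piece. This event depends only on the labels of pieces whose senders are not older than $u$. What $u$ receives depends only on the labels of pieces whose senders are older than $u$. The two are therefore independent. There are three cases.

- If $u=r$, then $v$ receives $x$.
- If $u\ne r$ and $q(u)=q(v)$, then $u$ fails to receive $x$ with probability at most $(j-1)e^{-\alpha}+\epsilon^2$.
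- If $u\ne r$ and $q(u)>q(v)$, there are at least two suitable residues $y$. The node $u$ receives none of them with probability at most $\epsilon^2$.

Inequality (1) follows. ■

*Proof of part 1.* Write $q=q(v)$, so that $\alpha q\ge\lambda(v)/512$. By Lemma 11, the probability that $v$ fails to receive at least half of its residues is at most
$$2^q\epsilon^{q/2}=2^qe^{-\alpha q/4}\le e^{-\alpha q/8}\le e^{-\lambda(v)/4096}\le n^{-2}.$$
So with probability at least $3/4$, every $v\in S$ has
$$|C(v)|\ge \frac{q(v)}2\ge\frac{\lambda(v)}{1024\alpha}\ge\frac{\lambda(v)}{c\log\log n}.$$
In both parts, success can be checked and the random choices repeated. ■

*Proof of Corollary 2.* We may assume that $G$ is simple and that $d(v)\le d(r)$ for all $v$. Form a hypergraph whose nodes are the nodes and the edges of $G$. For each node $v$ of $G$, take $d(v)$ copies of the hyperedge $e_v$ consisting of $v$ and its incident edges. This hypergraph has at most $n^2$ nodes. Separating $r$ from $v$ requires removing all copies of $e_w$ for a set of nodes $w$ that meets every path from $r$ to $v$. Thus $\lambda(v)\ge\kappa(v)$.

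A non-empty tree $F$ yields the set of nodes $v$ such that $F$ contains a copy of $e_v$. These are exactly the nodes of $G$ that $F$ covers, and they form a connected set containing $r$. In a packing, $v$ lies in at most $d(v)$ such sets.

Part 1 now follows from part 1 of Theorem 1, after padding with copies of $\{r\}$. For part 2, multiply all capacities by $\lceil 2^{14}\log n\rceil$, apply part 2 of Theorem 1 with $N$ equal to the original $d(r)$, and pad in the same way. ■

*Proof of Corollary 3.* Let $c$ be the constant of Corollary 2, and put $M=2\lceil c\rceil n$. Consider each $j\ge 0$ for which $W_j=\{v:n^{-j-1}<d(v)\le n^{-j}\}$ is non-empty. Put $u_j=n^{-j-1}/M$, and give each node $w$ the integer capacity
$$\left\lfloor\min\{d(w),n^{-j}\}/u_j\right\rfloor\le nM.$$
For $v\in W_j$, truncation at $n^{-j}$ leaves every cut with weight at least $d(v)$, and rounding loses at most $n$ units. Hence
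$$\kappa(v)\ge d(v)/u_j-n\ge d(v)/(2u_j)\ge c\log n.$$
Give weight $u_j$ to each set supplied by part 1 of Corollary 2. Then $v$ gets weight at least $d(v)/(2c\log\log n)$.

The index $j$ puts weight at most $\min\{d(w),n^{-j}\}$ on a node $w$, and none if $d(w)<u_j$. Only $O(1)$ indices have $u_j\le d(w)\le n^{-j}$. Those with $n^{-j}<d(w)$ contribute at most $2d(w)$ together. Dividing all weights by a constant completes the proof. ■

## 4 Tree Packings in Graphs

To prove Theorem 4, we extract an Eulerian graph that retains a constant fraction of every large connectivity. Its edges are disjoint paths between terminals, as in the connectors of West and Wu (2012). We use two known results.

- (Bang-Jensen, Frank, and Jackson (1995).) An Eulerian digraph with root $r$ has arc-disjoint arborescences rooted at $r$, computable in polynomial time, such that each node $v$ lies in as many of them as there are arc-disjoint paths from $r$ to $v$.
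- (Karger and Stein (1996).) If every cut of a graph with at most $n$ nodes has size at least $k>0$, then for each integer $j\ge1$ at most $n^{2j}$ cuts have size at most $jk$.

Let $U$ consist of $r$ and the nodes with $\lambda(v)\ge c\log n$, and split off all other nodes. The blocks are edge-disjoint connected subgraphs. Every non-empty $X\subseteq U\setminus\{r\}$ is crossed by at least $\max_{v\in X}\lambda(v)$ blocks.

Represent each block $B$ that has at least two nodes of $U$ by a rooted binary tree $T_B$ whose leaves are those nodes. To obtain it, take a rooted spanning tree of $B$ and hang a new leaf on each node of $U$. Delete the branches without new leaves, expand the nodes with more than two children, and suppress the nodes with one child. Edge-disjoint paths between leaves of $T_B$ give edge-disjoint paths in $B$ between the same nodes.

Join the leaves of $T_B$ in a cycle, in left-to-right order; two leaves are joined by two parallel edges. Each edge of the cycle corresponds to a path in $T_B$, and each edge of $T_B$ lies on exactly two of these paths. Let $\mu(X)$ be half the number of edges crossing $X$ in the union of all the cycles. This is an integer, and
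$$\mu(X)\ge\max_{v\in X}\lambda(v)\ge c\log n. \tag{2}$$

Each inner node of each $T_B$ now picks, independently and uniformly, one of three options: drop its left child, drop its right child, or drop neither. The root of $T_B$ gets a dummy parent, which always drops it. A leaf is its own *representative*. An inner node inherits the representative of its left child, or of its right child if it dropped the left one.

An inner node *fires* if it is dropped and it drops neither child. It then contributes the path between the representatives of its two children. This path never descends into a dropped node, so the contributed paths are disjoint. Regard each as an edge on $U$, and color it red or blue by a fair coin.

**Lemma 12.** Fix a non-empty $X\subseteq U\setminus\{r\}$ and let $\mu=\mu(X)$. Except with probability $4e^{-\mu/1152}$, at least $\mu/288$ edges of each color cross $X$.

*Proof.* Call an inner node *critical* if exactly one of its two children has its representative in $X$. Mark every node according to whether its representative is in $X$. Each critical node has exactly one child marked differently from itself, and the other inner nodes have none. The path of each cycle edge that crosses $X$ contains a tree edge with differently marked ends. Hence there are at least $\mu$ critical nodes, whatever the random choices.

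Reveal the options bottom-up. Whether a node is critical is known before its option is revealed. Call a critical node *ripe* if it drops neither child. The number of ripe nodes among the first $\mu$ critical ones is binomial with parameters $\mu$ and $1/3$. It is at least $\mu/6$, except with probability $e^{-\mu/24}$.

In that case, at least $\mu/12$ nodes, dummy parents included, have a ripe child. Whether a node has a ripe child is also known before its option is revealed, and such a node drops a ripe child with probability at least $1/3$. So at least $\mu/72$ ripe nodes are dropped, except with a further probability of $e^{-\mu/288}$.

Each dropped ripe node fires and contributes an edge crossing $X$. Each color gets at least $\mu/288$ of these edges, except with probability $e^{-\mu/1152}$. ■

*Proof of Theorem 4.* Put $k=c\log n$. Apply the cut counting bound to the union of the cycles. By (2), the probability that Lemma 12 fails for some $X$ is at most
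$$\sum_{j\ge1}4n^{2(j+1)}e^{-jk/1152},$$
which is below $1/2$ for large $c$. Suppose that it fails for no $X$.

The blue graph is connected, so it has a subgraph whose odd-degree nodes are exactly those of the red graph. Add this subgraph to the red graph, and take an Eulerian orientation of the result. At least $\mu(X)/576$ arcs enter each $X$. By (2), every $v\in U\setminus\{r\}$ has at least $\lambda(v)/576$ arc-disjoint paths from $r$. This can be checked by maximum flow computations.

Take the arborescences of Bang-Jensen, Frank, and Jackson, and replace each arc by its path in the original graph. This gives edge-disjoint connected subgraphs containing $r$. Their spanning trees form the required packing. ■

## 5 Lower Bounds

The gadget below is a standard set cover instance, and part 2 of Theorem 5 is the familiar lower bound for equal demands. Stacking set cover instances in layers is the idea behind the $\Omega(\log\log n)$ hardness result of Kortsarz and Nutov (2011) for the budget problem.

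*Proof of Theorem 5.* Let $s$ be even. Arrange the nodes in a complete hierarchy of depth $h$ with $r$ on top. The children of each inner node $u$ are indexed by the $s$-element subsets of $\{1,\dots,2s\}$. For each $i\le 2s$, take $K$ copies of the hyperedge consisting of $u$ and the children whose index contains $i$. Call these the hyperedges *of* $u$.

Each child shares $Ks$ hyperedges with its parent, and they separate it from $r$. So $\lambda(v)=Ks$ for all $v\ne r$.

*Part 1.* Take $h=3^s$ and fix a packing. Let $a(u)$ be the number of trees covering $u$, and let $a_j$ be its average over the nodes at depth $j$. Then $a_0\le2sK$.

A tree that covers a child of $u$ must use a hyperedge of $u$ containing that child. Fewer than $4K$ trees use more than $s/2$ of the $2sK$ hyperedges of $u$. Each other tree covering $u$ misses a fraction of the children that is at least
$$\prod_{i=0}^{s/2-1}\frac{s-i}{2s-i}\ge3^{-s/2}=:p.$$
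So the average of $a$ over the children of $u$ is at most $a(u)-p(a(u)-4K)$. Therefore $a_{j+1}-4K\le(1-p)(a_j-4K)$, and
$$a_h\le4K+2sKe^{-ph}\le5K.$$
Since $n\le2\cdot4^{sh}$, we have $\log\log n\le4s$. Some node is thus covered at most $5\lambda/s\le20\lambda/\log\log n$ times.

*Part 2.* Take $h=1$ and $K=N/2$. Then $n\le4^s$, so $\lambda(v)=Ns/2\ge\frac14N\log n$. A tree covering all nodes needs more than $s$ of the $sN$ hyperedges. So there are fewer than $N$ disjoint ones.

*Part 3.* For $k\ge 2$, join $r$ to a node $u$ by $k$ parallel edges. Take $k^2$ further hyperedges containing $u$. For every $k$ of them, add a node that lies in exactly those $k$. All connectivities to $r$ equal $k$. As $2^k\le n\le k^{2k}$, we have $k\ge\log n/(2\log\log n)$.

A packing has at most $k$ non-empty trees. By the pigeonhole principle, some $k$ of the $k^2$ hyperedges are used, between them, by at most one tree. Their node is covered at most once. ■

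In part 1, $n$ does not depend on $K$. After scaling, the bound therefore applies to fractional packings as well. It also shows that the factors in Corollary 3 and in part 1 of Corollary 2 are tight. To see this, pass to the incidence graph, with one node of capacity $K$ for each class of parallel hyperedges and capacity $Ks$ on the original nodes.

## 6 Concluding Remarks

Moss and Rabani obtained their packings from a primal-dual algorithm, and asked for a better understanding of their relation to the rounding of linear programs. Our construction rounds the capacities directly, without reference to costs or dual solutions. It also shows where the loss occurs. Building the channels costs a constant factor, and the logarithms enter only when the channels are colored. The two parts of their theorem, stated with the same factor, turn out to have the different optimal factors $\Theta(\log\log n)$ and $\Theta(\log n)$.

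Theorem 4 says nothing about nodes of connectivity below $c\log n$, so it does not contain Lau's theorem. Theorem 5 shows that some threshold is needed for hypergraphs, but we know of no such obstacle in graphs. We conjecture that, for an absolute constant $C$, every graph has edge-disjoint trees through $r$ that cover each node $v$ at least $\lfloor\lambda(v)/C\rfloor$ times.
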